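\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[]{A Volume Identity for Deviations of the Empirical Distribution Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Empirical distribution; Moderate deviations; Last crossing.}
\subjclass{60F10, 62G30}

\begin{abstract}
Let $F_n$ be the empirical distribution function of $n$ independent
observations from a continuous distribution function $F$ on $[0,1]$.
By comparing the volumes of one set inside two cubes, we show that
$$
\tfrac14(1-4\varepsilon^2)^{n/2}\le
\mathsf{P}\Big(\sup_{t\in[0,T]}|F_n(t)-F(t)|\ge\varepsilon\Big)
\le 2(1+2\varepsilon)^ne^{-2n\varepsilon}
$$
whenever $0<\varepsilon<\frac12$ and $F(T)\ge\frac12$. Liptser's
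logarithmic asymptotics for deviations of order $n^{-\alpha}$,
$\alpha\in(0,\frac12)$, follows by taking logarithms. His form of
Kolmogorov's exponential bound follows as well. The only analytic tool
is the power series of the logarithm.
\end{abstract}

\maketitle

\section{\bf Introduction}
\label{sec-1}

Let $\xi_1,\xi_2,\ldots$ be independent $[0,1]$-valued random variables
with a common continuous distribution function $F$. Write
$$
F_n(t)=\frac1n\sum_{k=1}^nI_{\{\xi_k\le t\}},\qquad
D_n(T)=\sup_{t\in[0,T]}|F_n(t)-F(t)|.
$$
Liptser (2009), \cite{Lip}, proved the Kolmogorov bound
\begin{equation}\label{eq:kol}
\mathsf{P}\big(D_n(1)\ge\varepsilon\big)\le2e^{-n\delta_\varepsilon},
\qquad\varepsilon>0,
\end{equation}
with
$$
\delta_\varepsilon=\frac{\varepsilon}{8}
\Big\{\log\Big(1+\frac{\varepsilon^2}{32}\Big)-1\Big\}
+\frac4\varepsilon\log\Big(1+\frac{\varepsilon^2}{32}\Big).
$$
He used it to reach his main result: for $\varepsilon>0$,
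$\alpha\in(0,\frac12)$ and $T$ close to $1$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1{n^{1-2\alpha}}
\log\mathsf{P}\big(n^\alpha D_n(T)\ge\varepsilon\big)=-2\varepsilon^2.
\end{equation}
(This is Theorem 4.1 of \cite{Lip}, where the factor $n^\alpha$ is
printed twice; we follow the statement in the introduction of that
paper.) His proof passes through a semimartingale decomposition,
Puhalskii's theorem, a large deviations principle in path space and a
variational problem. The lower bound is quoted from the theory of
moderate deviations for sums.

Other routes to \eqref{eq:main} are known. Inglot and Ledwina (1990),
\cite{IL}, derive results of this kind from the
Koml\'os--Major--Tusn\'ady approximation. The most direct route treats
the two bounds separately. The upper bound follows from the inequality
$\mathsf{P}(D_n(1)\ge\varepsilon)\le2e^{-2n\varepsilon^2}$ of
Dvoretzky, Kiefer and Wolfowitz (1956), \cite{DKW}, and Massart (1990),
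\cite{Mas}. Reeve (2024), \cite{Re}, gave a short proof of that
inequality from Doob's maximal inequality and a saddle point lemma, and
Le Boudec (2026), \cite{LB}, has presented a further simplification.
If a factor of order $n$ is tolerated, as it may be in
\eqref{eq:main}, it is enough to apply the inequality of Hoeffding
(1963), \cite{Ho}, on a grid. The lower bound then needs a second
argument: a binomial tail at the median of $F$ has to be estimated from
below, by Stirling's formula or by exponential tilting.

Here both bounds are read off from one identity, Lemma~\ref{lem}, whose
proof is a direct computation of volumes. We need no martingale,
maximal inequality, grid, optimization, Stirling formula or limit
theorem. The binomial estimate is replaced by the remark that $n$ fair
coins show at least $n/2$ heads with probability at least $\frac12$.
We obtain \eqref{eq:kol} with a better exponent, and \eqref{eq:main}
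for every $T$ with $F(T)\ge\frac12$ and in the whole range of moderate
deviations. Our upper bound is weaker than Massart's, but the two
exponents agree to leading order as $\varepsilon\to0$.

The ingredients of the identity have a history. Splitting the event
according to a crossing point underlies the exact formula of Smirnov
(1944), \cite{Sm}, and Birnbaum and Tingey (1951), \cite{BT}. Changes
of measure were applied to this crossing problem by Siegmund (1982),
\cite{Si}, and Hu (1985), \cite{Hu}, and an approximate reflection
principle by Ford (2008), \cite{Fo}. The closest work is \cite{Re}:
Lemma~\ref{lem} can be viewed as the change of measure given by
Reeve's reverse martingale
$(1+\lambda)^{-n}(1+\lambda/F(t))^{nF_n(t)}$ at the last crossing.
What we add is to keep this as an equality and to take
$\lambda=2\varepsilon$, as the reflection principle suggests. The
weight in the identity is then monotone, and this gives the upper and
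the lower bound together.

The identity is proved in Section~\ref{sec-2}. We deduce
\eqref{eq:kol} in Section~\ref{sec-3} and \eqref{eq:main} in
Section~\ref{sec-4}. None of the results cited above is used.

\section{\bf A volume identity for the last crossing}
\label{sec-2}

Fix $n\ge1$ and $\varepsilon>0$. The coordinates of a vector $x$,
arranged in nondecreasing order, are denoted by
$x_{(1)},x_{(2)},\ldots$

\subsection{Reduction to a One-Sided Uniform Problem}

The vector $U=(F(\xi_1),\ldots,F(\xi_n))$ is uniform on $[0,1]^n$. If
$G_n$ is its empirical distribution function, then almost surely
$F_n=G_n\circ F$, so that
$D_n(T)=\sup_{u\in[0,F(T)]}|G_n(u)-u|$. Put
$$
p=\mathsf{P}\Big(\sup_{u\in[0,1]}[G_n(u)-u]\ge\varepsilon\Big)
=\mathsf{P}\Big(U_{(k)}\le\frac kn-\varepsilon\ \text{ for some }k\Big).
$$
The two expressions agree because $G_n(u)-u$ decreases between its
jumps. Replacing each $U_k$ by $1-U_k$ preserves the law of $U$. Almost
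surely, it interchanges the suprema of $G_n(u)-u$ and $u-G_n(u)$ over
$[0,1]$, and also the suprema of $|G_n(u)-u|$ over $[0,\frac12]$ and
$[\frac12,1]$. Hence
\begin{equation}\label{eq:sym}
\mathsf{P}\big(D_n(1)\ge\varepsilon\big)\le2p,\qquad
p\le2\,\mathsf{P}\big(D_n(T)\ge\varepsilon\big)
\quad\text{if }F(T)\ge\tfrac12.
\end{equation}

\subsection{Enlarging the Cube}

Set $t_k=\frac kn-\varepsilon$ and define the last crossing index of
$x\in\mathbb{R}^n$ by
$$
K(x)=\max\{1\le k\le n:\ x_{(k)}\le t_k\},\qquad\max\varnothing=0.
$$
Thus $p=\mathsf{P}(K(U)\ge1)$. Define the weight
$$
w(s)=\Big(\frac{s-\varepsilon}{s+\varepsilon}\Big)^{ns}
\quad\text{for }s>\varepsilon,\qquad
w(s)=0\quad\text{for }s\le\varepsilon.
$$
For $s>\varepsilon$, the series of the logarithm gives
$$
\log w(s)=-2n\varepsilon\Big(1+\frac{\varepsilon^2}{3s^2}
+\frac{\varepsilon^4}{5s^4}+\cdots\Big).
$$
Therefore
\begin{equation}\label{eq:w}
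w\ \text{ is nondecreasing and }\ 0\le w\le e^{-2n\varepsilon}.
\end{equation}

\begin{lemma}\label{lem}
If $V$ is uniform on $[-2\varepsilon,1]^n$, then
$$
p=(1+2\varepsilon)^n\,\mathsf{E}\,w\big(K(V)/n\big).
$$
\end{lemma}

\begin{proof}
Let $1\le k\le n$, and suppose first that $t_k>0$. Since
$t_1<\cdots<t_n$, the equality $K(x)=k$ says that exactly $k$
coordinates of $x$ are at most $t_k$, and that the other $n-k$, taken in
order, exceed $t_{k+1},\ldots,t_n$ respectively. Nothing more is
required of the $k$ small coordinates. So, for every $a\le0$,
$$
\vol\{x\in[a,1]^n:\ K(x)=k\}=c_k\,(t_k-a)^k,
$$
where
$$
c_k=\binom nk\vol\{y\in(t_k,1]^{n-k}:\ y_{(i)}>t_{k+i}
\text{ for all }i\},\qquad c_n=1,
$$
does not depend on $a$. Taking $a=0$ and $a=-2\varepsilon$, we get
$$
\mathsf{P}(K(U)=k)=c_k\Big(\frac kn-\varepsilon\Big)^k,\qquad
(1+2\varepsilon)^n\,\mathsf{P}(K(V)=k)=c_k\Big(\frac kn+\varepsilon\Big)^k,
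$$
and so
$$
\mathsf{P}(K(U)=k)=(1+2\varepsilon)^n\,w(k/n)\,\mathsf{P}(K(V)=k).
$$
The last equality also holds when $t_k\le0$, since both sides vanish.
Sum it over $k=1,\ldots,n$ and use $w(0)=0$.
\end{proof}

\section{\bf Kolmogorov's exponential bound}
\label{sec-3}

Lemma~\ref{lem} and \eqref{eq:w} give
$p\le(1+2\varepsilon)^ne^{-2n\varepsilon}$. By \eqref{eq:sym}, for all
$n\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:upper}
\mathsf{P}\big(D_n(1)\ge\varepsilon\big)
\le2(1+2\varepsilon)^ne^{-2n\varepsilon}.
\end{equation}

This contains \eqref{eq:kol}. For $\varepsilon>1$ the probability is
zero. For $\varepsilon\le1$,
$$
2\varepsilon-\log(1+2\varepsilon)=\int_0^{2\varepsilon}\frac{y\,dy}{1+y}
\ge\frac{2\varepsilon^2}{3}\ge\frac{\varepsilon^3}{256}
\ge\delta_\varepsilon,
$$
where the last step applies $\log(1+y)\le y$ to both logarithms in
$\delta_\varepsilon$. \qed

\section{\bf Proof of (\ref{eq:main})}
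\label{sec-4}

\begin{theorem}\label{thm}
Let $T\in[0,1]$ satisfy $F(T)\ge\frac12$. For all $n\ge1$ and
$\varepsilon\in(0,\frac12)$,
\begin{equation}\label{eq:two}
\tfrac14(1-4\varepsilon^2)^{n/2}\le
\mathsf{P}\big(D_n(T)\ge\varepsilon\big)
\le2(1+2\varepsilon)^ne^{-2n\varepsilon}.
\end{equation}
Consequently, if $0<\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$,
then
\begin{equation}\label{eq:md}
\lim_{n\to\infty}\frac1{n\varepsilon_n^2}
\log\mathsf{P}\big(D_n(T)\ge\varepsilon_n\big)=-2.
\end{equation}
In particular, \eqref{eq:main} holds for every $\varepsilon>0$ and
$\alpha\in(0,\frac12)$.
\end{theorem}

Since $F$ is continuous and $F(1)=1$, the theorem covers every $T$
close enough to $1$, including $T=1$.

\begin{proof}
The upper bound in \eqref{eq:two} follows from \eqref{eq:upper}, as
$D_n(T)\le D_n(1)$.

The midpoint of $[-2\varepsilon,1]$ is $\frac12-\varepsilon$. By
symmetry, with probability at least $\frac12$, at least half of the
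coordinates of $V$ lie to its left. In that case
$V_{(m)}\le\frac12-\varepsilon\le t_m$ for $m=\lceil n/2\rceil$, and so
$K(V)/n\ge\frac12$. Lemma~\ref{lem} and \eqref{eq:w} now give
$$
p\ge\tfrac12(1+2\varepsilon)^n\,w(\tfrac12)
=\tfrac12(1+2\varepsilon)^n
\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^{n/2}
=\tfrac12(1-4\varepsilon^2)^{n/2}.
$$
Together with \eqref{eq:sym}, this is the lower bound in
\eqref{eq:two}.

At $\varepsilon=\varepsilon_n$, the logarithms of the two bounds in
\eqref{eq:two} are
$$
-2n\varepsilon_n^2\big(1+O(\varepsilon_n^2)\big)-\log4
\qquad\text{and}\qquad
-2n\varepsilon_n^2\big(1+O(\varepsilon_n)\big)+\log2,
$$
which proves \eqref{eq:md}. The choice
$\varepsilon_n=\varepsilon n^{-\alpha}$ gives \eqref{eq:main}.
\end{proof}

\end{document}
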